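# Differentially Private Online Task Assignment in Any Metric Space: A Proximity-Test Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—A task assignment platform needs to know who is near whom, while its users want to hide their locations from it. When each user publishes a perturbed location, the guarantees deteriorate with the size or dimension of the underlying space. We show that this is unavoidable, and that the dependence disappears once two users can run a secure test revealing one noisy bit about their distance. With such tests we give polynomial-time, ε-Geo-Indistinguishable protocols for $n$ workers and $k\le n$ tasks in an arbitrary metric space, with no trusted server. The following bounds hold with high probability over the privacy noise, and $\tilde O$ hides polylogarithmic factors in $n$. For random arrivals with $k$ known, the expected total distance is $O(\log k)\,\mathrm{OPT}+\tilde O(k/\epsilon)$. The ratio is optimal even without privacy, and the additive term is optimal up to the hidden factors. For an arbitrary fixed arrival order it is $O(\log^2 n)\,\mathrm{OPT}+\tilde O(n/\epsilon)$. We also embed the private locations themselves into a random tree with the optimal distortion $O(\log n)$ and an additive error of $\tilde O(1/\epsilon)$ per worker on average. All three results rest on one theorem, which privatizes any metric algorithm that has a low-complexity certificate.**

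## I. Introduction

In spatial crowdsourcing, a server assigns each arriving task to a worker and tries to keep the total travel distance small. Geo-Indistinguishability (Geo-I) [2] is the standard way to protect the locations involved from the server [3]. One would like to have it together with the competitive ratio that is achievable without privacy.

Tao *et al.* [1] raised this question. They build a Hierarchically Well-Separated Tree (HST) [4] on $N$ predefined points, let each user report a perturbed leaf, and state a ratio of $O(\epsilon^{-4}\log N\log^2k)$ for random arrivals. The tree covers the whole map because the server cannot see the users, and privacy is measured in tree distance, which can far exceed the true distance. Moreover, no bound of this kind can hold on all instances without an additive term (Theorem 6). For *offline* matching of $k$ pairs in $\mathbb R^D$, Hu, Nguyen and Rahimian [5] obtain additive error $O(kD/\epsilon)$ from perturbed reports. They remove the dimension, reaching $O(k\log k/\epsilon)$, by trusting the server.

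We ask whether online assignment, and the tree itself, can be made private with no trusted server and no dependence on the space. In the plane, Laplace noise moves a report by only $O(1/\epsilon)$. The question concerns large networks and high-dimensional spaces, where no such noise need exist. If every message is computed by a single user, the answer is no (Theorem 7). We therefore allow one more operation: two users may securely compare their distance with a noisy threshold and publish the resulting bit.

Our contributions in this model are as follows. All protocols are ε-Geo-I in the true metric, and all utility bounds hold with high probability over the privacy noise.

- **Online assignment.** For random arrivals and known $k$, we obtain the optimal ratio $O(\log k)$ with additive loss $\tilde O(k/\epsilon)$ in every metric space (Theorem 4). For an arbitrary fixed order, we obtain the non-private ratio $O(\log^2n)$ of [7] with loss $\tilde O(n/\epsilon)$, and also ratio $O(\log^3 n)$ with loss $\tilde O(k/\epsilon)$ (Theorem 5).
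- **A private tree embedding.** We build an HST on the workers' own locations with distortion $O(\log n)$ and additive error $\tilde O(1/\epsilon)$ per worker on average (Theorem 2).
- **A general reduction.** A metric algorithm whose certificate has complexity $m$ can be run privately, losing a factor $1+\eta$ in expectation for any fixed $\eta>0$. The additive error is $\tilde O(1/\epsilon)$ per pair, plus a total of $\tilde O(m/\epsilon)$ shared among the users (Theorem 1). This also gives $(1+\eta)$-approximate offline matching with loss $\tilde O(k/\epsilon)$ (Theorem 3).

Sec. II defines the problem, Sec. III gives the protocols, and Sec. IV gives lower bounds. Sec. V discusses related work and Sec. VI concludes.

## II. Problem Definition

### A. Interaction Model

**Definition 1** (Users). *There are a set $W$ of $n\ge2$ workers and a set $T$ of $k\le n$ tasks, together called users. User $u$ has a secret location $x_u$ in a public metric space $(\mathcal X,d)$. We write $d(u,v)$ for $d(x_u,x_v)$.*

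**Definition 2** (Proximity Test). *The server names two users $u,v$ and a threshold $\theta$. The users supply secret offsets $o_u,o_v$, and the bit $[\,d(u,v)\le\theta+o_u+o_v\,]$ is published. Nothing else is revealed.*

We treat the test as an ideal primitive. It can be implemented by secure two-party computation between $u$ and $v$, as in private proximity testing [10], in which case privacy rests on the security of that computation. The *transcript* is everything published, including the assignments.

### B. Problem Formulation

Workers are present from the start. Tasks arrive one at a time, and each must be irrevocably assigned to an unassigned worker before the next arrives. Identities and arrivals are public. After being assigned, a user still takes part in tests about her original location.

For a matching $M$, let $d(M)$ be its total distance. For disjoint sets of users with $|P|\le|Q|$, let $\mathrm{opt}(P,Q)$ be the least cost of matching all of $P$ into $Q$. Put $\mathrm{OPT}=\mathrm{opt}(T,W)$. Locations are fixed in advance. The arrival order is either uniformly random or fixed in advance.

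### C. Evaluation Criteria

**Definition 3** (Geo-Indistinguishability). *A protocol is ε-Geo-I if the following holds for every user $u$. Fix the arrival order, the server's coins, and all other users' locations and coins. Then for all $x,x'\in\mathcal X$ and every event $S$ about the transcript,*

$$\Pr[S\mid x_u=x]\le e^{\epsilon d(x,x')}\Pr[S\mid x_u=x'].$$

Thus a user is protected even if everyone else colludes with the server.

**Definition 4** (Ratio and Loss). *Fix $\beta\in(0,1/8]$. A protocol has ratio $C$ and loss $B$ if there is an event of probability at least $1-\beta$, depending only on the users' coins, on which every instance satisfies*

$$\mathbb E[d(M)]\le C\cdot\mathrm{OPT}+B.$$

*Here $M$ is the output, and the expectation is over the server's coins and, for random arrivals, the order.*

Privacy has no failure probability. The notation $\tilde O$ hides powers of $\log(n/\beta)$. Constants may depend on the fixed parameters $\gamma$ and $\eta$ below, but never on $\mathcal X$ or on the locations. In ratios, $\log k$ means $\log(2k)$.

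## III. A Solution Based on Proximity Tests

### A. Overview

Negative answers to tests cost almost no privacy, so the resource to save is the number of positive answers per user. The solution has four steps.

- The users' noise defines a hidden graph at each distance scale, which the server may query (Sec. III-B).
- With few positive answers, the server learns all distances up to a factor $O(\log n)$ and a small additive error (Sec. III-C).
- Reweighted sampling removes this factor from the quantities that a given algorithm relies on (Sec. III-D).
- We apply this to trees (Sec. III-E) and to matching (Sec. III-F).

**Example 1.** *Suppose all distances are equal. If each user gives polylogarithmically many positive answers, most pairs are $\Omega(\log n/\log\log n)$ hops apart in the graph of these answers. Its path lengths therefore remain poor estimates of $d$. The third step succeeds without making them accurate.*

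### B. Privacy Mechanism

A *session* has a constant $\gamma\in(1,2]$, an integer $c\ge1$, a budget $\epsilon$ and a failure probability $\beta$. For each scale $j\ge0$, put

$$c_j=\min\{2n,\lceil c\gamma^j\rceil\},\quad \Lambda_j=j+\ln\frac{8n^2}{\beta},\quad R_j=\gamma^jR_0,\quad b_j=\frac{(\gamma-1)R_j}{8\Lambda_j},$$

where

$$R_0=\frac{24}{\epsilon(\gamma-1)}\sum_{j\ge0}c_j\Lambda_j\gamma^{-j}.$$

Then $\sum_j3c_j/b_j=\epsilon$. Since $c_j\gamma^{-j}\le\min\{2c,\,2n\gamma^{-j}\}$, we have $R_0=\tilde O(c/\epsilon)$.

User $u$ holds independent Laplace variables of scale $b_j$, drawn when first needed: one variable $\rho_{u,j}$, and one variable $\nu_{u,v,j}$ for each other user $v$. The *hidden graph* $G_j$ contains $\{u,v\}$ when

$$d(u,v)\le\tfrac12(R_j+R_{j+1})+(\rho_{u,j}+\nu_{u,v,j})+(\rho_{v,j}+\nu_{v,u,j}).$$

A *query* at scale $j$ asks whether a pair is in $G_j$, and takes one proximity test. Repeated queries are answered from the record. After $c_j$ positive answers at scale $j$, a user is *saturated* and refuses new queries at that scale.

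Each of our protocols uses a predetermined list of $O(\log n)$ independent sessions and divides $\epsilon$ and $\beta$ equally among them. This changes only factors hidden by $\tilde O$.

**Lemma 1.** *A protocol that accesses locations only through queries to these sessions is ε-Geo-I. With probability at least $1-\beta$, in every session, for all $j,u,v$,*

$$d(u,v)\le R_j\ \Longrightarrow\ \{u,v\}\in G_j\ \Longrightarrow\ d(u,v)\le R_{j+1}.\tag{1}$$

*Proof.* We use the sparse vector argument [11], [12]. Fix the data listed in Definition 3 and a finite prefix of the transcript. The prefix occurs exactly when $u$'s variables satisfy one inequality for each query involving $u$.

Let $\Delta=d(x,x')$. In each session and scale that appears, subtract $\Delta$ from $\rho_{u,j}$, and add $2\Delta$ to $\nu_{u,v,j}$ for each of the at most $c_j$ positive queries. Moving $u$ from $x$ to $x'$ changes each distance by at most $\Delta$. Hence this translation maps noise that produces the prefix under $x$ to noise that produces it under $x'$.

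The translation changes the logarithm of the density by at most $\Delta\sum(1+2c_j)/b_j\le\epsilon\Delta$, where the sum runs over sessions and scales. This proves the privacy inequality for prefixes, and therefore for all events.

In one session there are at most $4n^2$ variables at scale $j$, and each exceeds $b_j\Lambda_j$ in absolute value with probability $e^{-\Lambda_j}$. These probabilities sum to less than the session's share of $\beta$. If no variable exceeds its bound, the four variables in a test total at most $(R_{j+1}-R_j)/2$ in absolute value. This gives (1). □

Lemma 1 proves privacy for all the protocols below. **For the rest of Sec. III we fix noise in which no variable exceeds its bound.** The hidden graphs are then fixed and satisfy (1).

### C. Construction of a Coarse Metric

Let $U$ be a set of users who are present. Put $L=\lceil\log_22n\rceil$ and $s=32L$. Alg. 1 uses a session with $\gamma=2$ and $c=25(L+1)+1$.

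**Algorithm 1: Coarse metric.** Start with an edgeless graph $H$ on $U$. For $j=0,1,\dots$, set $U'=U$ and repeat steps 1–4 until $U'$ is empty.

1. Start an edgeless graph $H'$ on $U'$ and scan all pairs of $U'$. If both users have degree below 24 in $H'$ and are more than $2L-1$ hops apart in $H'$, query them at scale $j+2$. If the answer is positive, add the edge to $H'$.
2. Call a user *heavy* if her degree in $H'$ is 24, and *light* otherwise. Each heavy user in turn is queried at scale $j$ against the light users not yet taken. She takes the first one giving a positive answer, if any, as her *anchor*.
3. Add the edges of $H'$ to $H$ with length $8R_j$, and the anchor edges with length $2R_j$.
4. Replace $U'$ by the set of heavy users and their anchors.

Stop after the first $j$ for which $H$ has diameter at most $16LR_j$. Return its shortest-path metric $\hat d$.

**Lemma 2.** *There is $A=\tilde O(1/\epsilon)$ such that $d\le\hat d\le s(d+A)$ on all pairs of $U$.*

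*Proof.* The graph $H'$ has no cycle of length at most $2L$. Such a graph has at most $|U'|^{1+1/L}+|U'|\le3|U'|$ edges [13]. So at most $|U'|/4$ users are heavy, and step 4 at least halves $U'$. There are thus at most $L+1$ repetitions for each $j$. A user gives at most $25(L+1)$ positive answers per scale and is never saturated. By (1), every edge length is at least the true distance, so $d\le\hat d$.

Suppose $d(u,v)\le R_j$, and consider the last repetition for $j$ in which both belong to $U'$. One of them, say $v$, is light and is not an anchor. Any two light users at distance at most $4R_j$ are adjacent in $G_{j+2}$, so they are within $2L-1$ hops in $H'$.

If $u$ is light, this applies to $u$ and $v$. If $u$ is heavy, she has an anchor $w$, because $v$ was available. Then $d(w,v)\le3R_j$, and it applies to $w$ and $v$. In either case

$$\hat d(u,v)\le2R_j+8(2L-1)R_j\le16LR_j.$$

In particular, the algorithm stops by the time $R_j$ reaches the diameter of $U$. If it stops before reaching $j$, the same bound follows from the stopping rule. The least $j$ with $d(u,v)\le R_j$ has $R_j\le2d(u,v)+R_0$, so $A=R_0$ suffices. □

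### D. Refinement by Reweighted Sampling

The analysis of an algorithm on a metric $\delta$ often uses only a simple function $h\le\delta$, such as a dual solution. We will make this function nearly bounded by the true metric on average.

**Definition 5** (Certifier). *A certifier of complexity $m\ge1$ is a possibly randomized algorithm that takes a metric $\delta$ on $U$ and returns a real function $h\le\delta$ on pairs. For each fixed $\theta$, at most $2^m$ different sets $\{e:h(e)>\theta\}$ may arise over all inputs and coins.*

Fix $\eta\in(0,1]$ and let $\kappa=\eta/5$. Alg. 2 uses a second session, with $\gamma=1+\kappa$ and $c=1$. In this subsection $R_j$, $c_j$ and $G_j$ refer to that session. Put

$$K=\lceil s(2\log_2n+3)/\kappa\rceil,\qquad S_j=\lceil K(m+j+1+\ln(sK/\kappa))\rceil.$$

An edge of $G_j$ within $U$ is *live* if neither endpoint is saturated at scale $j$. Given public weights $q_j$, the server can *draw* a live edge with probability proportional to $q_j$. It picks a pair by weight among the pairs of unsaturated users that are not known non-edges, queries it, and repeats until the answer is positive. If no pair remains, the draw is empty. Negative answers leave the live edges unchanged, so the distribution is correct. Each draw causes at most one new positive answer.

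**Algorithm 2: Refinement.**

1. Compute $\hat d$ by Alg. 1. Let $J$ be the least index with $R_J\ge\max\hat d$. Set $q_j(e)=1$ for all pairs $e$ and all $j\le J$.
2. For rounds $i=1,\dots,K$:
   - For each $j\le J$, make $S_j$ draws at scale $j$.
   - Take the complete graph with lengths $\hat d$, and add each edge drawn at scale $j$ with length $R_{j+1}$. Let $\delta_i$ be the shortest-path metric.
   - Run the certifier on $\delta_i$ to get $h_i$.
   - For each $j\le J$, double $q_j(e)$ on all pairs with $h_i(e)>R_{j+1}$.
3. Return $(\delta,h)=(\delta_i,h_i)$ for a uniformly random round $i$.

**Theorem 1.** *For every certifier of complexity $m$, Alg. 2 is ε-Geo-I. On the event of Lemma 1 it satisfies $d\le\delta\le s(d+A)$, and there are numbers $a_u\ge0$, depending on the locations and the noise, such that $\sum_ua_u=\tilde O(m/\epsilon)$ and*

$$\mathbb E[h(u,v)]\le(1+\eta)\,d(u,v)+a_u+a_v+\tilde O(1/\epsilon)\qquad\text{for all pairs }u,v\in U.$$

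*Proof.* By (1), $d\le\delta_i\le\hat d$. With Lemma 2 this gives the bounds on $\delta$, and also $h_i\le s(d+A)$.

**Step 1: the live weight grows slowly.** Fix a round $i$ and a scale $j$, and condition on the earlier rounds. Let $Z$ be the weight of the live edges at the start of the round.

Call a set $B$ of pairs *missed* if no draw at scale $j$ in this round lies in $B$, and yet the edges of $B$ that are live after the draws weigh more than $Z/K$. The set of live edges only shrinks. As long as its part in $B$ weighs more than $Z/K$, the next draw lies in $B$ with probability at least $1/K$. So a fixed $B$ is missed with probability at most $e^{-S_j/K}$.

There are at most $2^m$ possibilities for $B_{ij}=\{e:h_i(e)>R_{j+1}\}$. The probability that one of them is missed, in any round and at any scale, is at most

$$K\sum_{j\ge0}2^me^{-S_j/K}\le\kappa/s.$$

Call the run *successful* if this does not happen. A drawn edge has $h_i(e)\le\delta_i(e)\le R_{j+1}$, so it is not in $B_{ij}$. In a successful run, the live edges that get doubled therefore weigh at most $Z/K$. After all rounds, the live weight at scale $j$ is at most $2n^2(1+1/K)^K\le8n^2$.

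Consequently, an edge that is still live at the end belongs to $B_{ij}$ in at most $2\log_2n+3\le\kappa K/s$ rounds.

**Step 2: saturation is rare.** Let $\sigma_u$ be the largest $R_j$ at which $u$ becomes saturated, or 0 if there is none. Nobody is saturated when $c_j=2n$. This leaves $O(\log n)$ scales, on which $c_j\ge\gamma^j$. Scale $j$ has at most $KS_j$ positive answers, so at most $2KS_j/c_j$ users are saturated there. In every run,

$$\sum_u\sigma_u\le\sum_{j:\,c_j<2n}\frac{2KS_jR_j}{c_j}\le2KR_0\sum_{j:\,c_j<2n}S_j=\tilde O(m/\epsilon).$$

**Step 3: the bound for a pair.** Write $d=d(u,v)$. Let $j$ be the least index with $R_j\ge d$ and $R_j>\max\{\sigma_u,\sigma_v\}$. Then

$$R_{j+1}\le\gamma^2(d+\sigma_u+\sigma_v)+\gamma R_0.$$

If $j>J$, then $h_i(u,v)\le R_{j+1}$ in every round. Otherwise $\{u,v\}$ is an edge of $G_j$ that stays live. In a successful run, $h_i(u,v)\le R_{j+1}$ then holds in all but a $\kappa/s$ fraction of the rounds. For the remaining rounds, and for unsuccessful runs, use $h_i\le s(d+A)$. Altogether,

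$$\mathbb E[h(u,v)]\le\gamma^2(d+\mathbb E\sigma_u+\mathbb E\sigma_v)+\gamma R_0+2\kappa(d+A).$$

Since $\gamma^2+2\kappa\le1+\eta$, the theorem follows with $a_u=\gamma^2\mathbb E\sigma_u$. □

To bound the complexity of certifiers we use a standard consequence of Sauer's lemma.

**Fact 1.** *For affine functions $f_1,\dots,f_q$ on $\mathbb R^p$, at most $(q+1)^p$ sets have the form $\{i:f_i(y)>0\}$ with $y\in\mathbb R^p$.*

### E. Construction of a Private HST

We represent an HST by its leaf metric: an ultrametric whose nonzero values are powers of two times a common factor. Such a metric is within a constant factor of the usual edge-weighted 2-HST.

**Theorem 2.** *There is an ε-Geo-I protocol that publishes an HST $\mathcal T$ on $W$ with the following properties on the event of Lemma 1. It satisfies $d_{\mathcal T}\ge d$. There are numbers $a'_u\ge0$ with $\sum_ua'_u=\tilde O(n/\epsilon)$ such that, for all workers $u,v$,*

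$$\mathbb E[d_{\mathcal T}(u,v)]\le O(\log n)\,d(u,v)+a'_u+a'_v,\tag{2}$$

$$\mathbb E[d_{\mathcal T}(u,v)]\le O(\log^2n)\,d(u,v)+\tilde O(1/\epsilon).\tag{3}$$

*Proof.* We derive a certifier from the description of the embedding of [4] by least-element lists [14].

**The certifier.** Given $\delta$ and an ordering $\pi$ of $W$, put $r_i(u)=\min_{i'\le i}\delta(u,\pi(i'))$. Call $i$ a *record* of $u$ if $i=1$ or $r_i(u)<r_{i-1}(u)$.

For uniform $\pi$, the number of records of $u$ is dominated by a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$. Hence $\mathbb E[2^{\#\text{records}}]\le n+1$. By Markov's inequality, with probability at least $1/2$ every worker has at most $\ell=\lceil\log_2(2n(n+1))\rceil$ records. The certifier resamples $\pi$ until this holds and returns

$$h(u,v)=\max_i|r_i(u)-r_i(v)|\le\delta(u,v).$$

There are at most $(n+1)^{n\ell}$ choices for the positions of all records. Given these, the set $\{h>\theta\}$ is determined by which differences of the at most $n\ell$ record values exceed $\theta$. By Fact 1, the complexity is $m=O(n\log^2n)$.

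**The tree.** Run Alg. 2, and keep the ordering $\pi$ that belongs to its output $(\delta,h)$. The *label* of $u$ at radius $r>0$ is the least $i$ with $r_i(u)\le r$. Choose $\xi$ uniformly in $[0,1)$. For $u\ne v$, let $z$ be the largest integer such that their labels differ at radius $2^{z+\xi}$, and set

$$d_{\mathcal T}(u,v)=4\cdot2^{z+\xi}.$$

Such a $z$ exists, because all labels agree at large radii and all differ at small radii. This defines an HST. At radius $2^{z+1+\xi}$ the two workers share a label $i$, and both are within that radius of $\pi(i)$. Thus $d_{\mathcal T}\ge\delta\ge d$.

Let $I$ be the set of radii at which the labels of $u$ and $v$ differ. Every radius in $I$ lies between $r_i(u)$ and $r_i(v)$ for some $i$. The pair $(r_i(u),r_i(v))$ takes at most $2\ell$ values, so $I$ has measure $|I|\le2\ell\,h(u,v)$. Therefore

$$\mathbb E_\xi[d_{\mathcal T}(u,v)]\le4\,\mathbb E_\xi\sum_{z\in\mathbb Z}2^{z+\xi}\,\mathbf 1[2^{z+\xi}\in I]=\frac{4|I|}{\ln2}\le12\ell\,h(u,v).$$

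Theorem 1 now gives (2), and $h\le s(d+A)$ gives (3). □

### F. Effectiveness of Task Assignment

We begin with the offline problem.

**Theorem 3.** *Fix $\eta\in(0,1]$, and let $P,Q$ be disjoint sets of present users with $p=|P|\le|Q|$. There is an ε-Geo-I protocol that outputs a matching $M$ of $P$ into $Q$ such that, on the event of Lemma 1,*

$$\mathbb E[d(M)]\le(1+\eta)\,\mathrm{opt}(P,Q)+\tilde O(p/\epsilon).$$

*Proof.* Assume $p\ge1$. Given $\delta$, the certifier solves the dual of the assignment problem:

$$\max\ \sum_{u\in P}\alpha_u-\sum_{w\in Q}\phi_w\quad\text{subject to}\quad\alpha_u-\phi_w\le\delta(u,w),\ \ \phi_w\ge0.$$

It returns $h(u,w)=\alpha_u-\phi_w$ on $P\times Q$, and 0 on other pairs. By complementary slackness, at most $p$ of the $\phi_w$ are nonzero. There are at most $(2n+1)^p$ possible supports, and each leaves at most $2p$ real parameters. By Fact 1, $m=O(p\log n)$.

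Run Alg. 2 on $P\cup Q$, and output a matching $M$ that is optimal for the returned $\delta$. Let $M^*$ be optimal for $d$. By duality and $\phi\ge0$,

$$d(M)\le\delta(M)=\sum_u\alpha_u-\sum_w\phi_w\le\sum_{(u,w)\in M^*}h(u,w).$$

Each user occurs at most once in the last sum, so Theorem 1 gives the claim. □

Write $\mathrm{Match}(P,Q)$ for this protocol with $\eta=1$.

The online protocols use one further session, with $\gamma=2$ and $c=11$. In the rest of this section, $R_0=\tilde O(1/\epsilon)$ refers to that session. For a task $t$ and a nonempty set $F$ of workers, $\mathrm{Near}(t,F)$ queries $t$ against the members of $F$ at scales $0,1,\dots$ and returns the first worker $w$ giving a positive answer. If this happens at scale $j>0$, then $d(t,F)>R_j/2$ and $d(t,w)\le2R_j$. Hence in all cases

$$d(t,w)\le4\,d(t,F)+2R_0.\tag{4}$$

Each task will make one call and each worker will be returned at most ten times, so nobody is saturated.

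**Random Arrivals.** Alg. 3 acts greedily on a set $F$ of *virtually free* workers, which it recomputes whenever the number of remaining tasks halves. A bijection $g$ maps $F$ to the workers who are really unassigned.

**Algorithm 3: Assignment for random arrivals.** Start with $F=W$, $M=\emptyset$ and $g$ the identity. While $r>0$ tasks remain, run the following phase.

1. For each of the next $\lceil r/2\rceil$ tasks $t$, let $w=\mathrm{Near}(t,F)$, assign $t$ to $g(w)$, and delete $w$ from $F$. Stop if no tasks remain.
2. Let $P$ be the set of all tasks seen so far. Compute $M'=\mathrm{Match}(P,W)$, and let $F'$ be the set of workers that $M'$ leaves unmatched.
3. Compute $b=\mathrm{Match}(F'\setminus F,\,F\setminus F')$, and extend it by the identity to a bijection $F'\to F$.
4. Replace $(F,M,g)$ by $(F',M',g\circ b)$.

No real assignment is ever changed.

**Lemma 3.** *Let $M_1,M_2$ match task sets $P_1\subseteq P_2$ onto worker sets $W_1,W_2$, respectively. Then*

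$$\mathrm{opt}(P_2\setminus P_1,\,W\setminus W_1)\le d(M_1)+d(M_2).$$

*If $P_1=P_2$, the same bound holds for $\mathrm{opt}(W_1\setminus W_2,\,W_2\setminus W_1)$.*

*Proof.* The symmetric difference of $M_1$ and $M_2$ consists of disjoint alternating paths and cycles. Each task of $P_2\setminus P_1$ starts a path that ends in $W_2\setminus W_1$. If $P_1=P_2$, the paths pair $W_1\setminus W_2$ with $W_2\setminus W_1$. Match the two ends of each such path and apply the triangle inequality. □

**Theorem 4.** *In every metric space, for random arrivals and known $k$, Alg. 3 is ε-Geo-I and has ratio $O(\log k)$ and loss $\tilde O(k/\epsilon)$.*

*Proof.* There are $\lfloor\log_2k\rfloor+1$ phases, so $O(\log n)$ sessions suffice and Lemma 1 applies. Call $d(t,w)$ in step 1 the *selection cost* of $t$.

The real cost of $t$ is at most its selection cost plus $d(w,g(w))$. The nonnegative quantity $\sum_{w\in F}d(w,g(w))$ starts at 0. It falls by $d(w,g(w))$ when $w$ is deleted, and rises by at most $d(b)$ in step 4. So the total real cost is at most the sum of all selection costs and all costs $d(b)$. It suffices to show that each phase contributes $O(\mathrm{OPT})+\tilde O(k/\epsilon)$ in expectation.

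Since $\mathrm{opt}(P,W)\le\mathrm{OPT}$ for every $P\subseteq T$, Theorem 3 gives

$$\mathbb E[d(M)],\ \mathbb E[d(M')]\le2\,\mathrm{OPT}+\tilde O(k/\epsilon).\tag{5}$$

**Selection costs.** Let $\Phi$ be the least cost of matching the tasks that have not yet arrived into the current $F$. By Lemma 3, its value $\Phi_0$ at the start of the phase is at most $\mathrm{OPT}+d(M)$.

Serving $t$ raises $\Phi$ by at most the selection cost. To see this, let $w'$ be the partner of $t$ in an optimal matching for $\Phi$. If the selected worker $w$ is the partner of another task $t'$, give $w'$ to $t'$, at cost at most $d(t',w)+d(w,t)+d(t,w')$. Otherwise, simply remove $t$ from the matching.

Let $Y$ be $\Phi_0+kR_0$ plus the selection costs so far in the phase, so that $Y\ge\Phi+kR_0$. When $r'$ tasks remain, the next one is uniform among them, because the noise and the server's coins are independent of the order. By (4), its conditional expected selection cost is at most

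$$4\Phi/r'+2R_0\le4Y/r'.$$

During the phase, $r'$ ranges over $\lfloor r/2\rfloor+1,\dots,r$, and so $\sum1/r'\le1$. The total selection cost $C$ of the phase thus satisfies

$$\mathbb E[C]\le e^4\,\mathbb E[\Phi_0+kR_0]=O(\mathrm{OPT})+\tilde O(k/\epsilon).\tag{6}$$

**The cost of $b$.** The matching $M$, together with the selections of the phase, matches $P$ onto $W\setminus F$ at cost $d(M)+C$. The matching $M'$ matches $P$ onto $W\setminus F'$. By Lemma 3,

$$\mathrm{opt}(F'\setminus F,\,F\setminus F')\le d(M)+C+d(M').$$

Also $|F'\setminus F|\le k$. Theorem 3, (5) and (6) give $\mathbb E[d(b)]=O(\mathrm{OPT})+\tilde O(k/\epsilon)$. □

**Arbitrary Arrivals.** We use the result of Bansal *et al.* [7]: on a 2-HST with $n$ servers and at most $n$ requests at its leaves, a randomized online algorithm is $O(\log n)$-competitive on every fixed request sequence.

The server first builds the tree $\mathcal T$ of Theorem 2. When task $t$ arrives, it selects a *proxy* $w_t=\mathrm{Near}(t,F)$, where $F$ is now the set of workers selected fewer than ten times. It passes the leaf $w_t$ to the algorithm of [7] on $\mathcal T$ and assigns $t$ to the worker returned. It need not know $k$.

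**Theorem 5.** *In every metric space and for every fixed arrival order, this protocol is ε-Geo-I and has ratio $O(\log^2n)$ with loss $\tilde O(n/\epsilon)$. It also has ratio $O(\log^3n)$ with loss $\tilde O(k/\epsilon)$.*

*Proof.* Let $F^*$ be the final set $F$, which is nonempty because $k\le n$. Put $f(u)=d(u,F^*)$. By (4), $d(t,w_t)\le4f(t)+2R_0$.

A worker $w\notin F^*$ is the proxy of ten tasks $t$, and each of them gives $f(w)\le5f(t)+2R_0$. Hence

$$\sum_wf(w)\le\tfrac12\sum_tf(t)+kR_0/5.$$

The optimal matching gives $\sum_tf(t)\le\mathrm{OPT}+\sum_wf(w)$. Together these imply $\sum_tf(t)\le2\,\mathrm{OPT}+2kR_0/5$, and so

$$\sum_td(t,w_t)\le8\,\mathrm{OPT}+4kR_0.\tag{7}$$

The proxies do not depend on the server's coins. Let $w_t^*$ be the optimal partner of $t$. Since $d\le d_{\mathcal T}$, the expected total cost is at most

$$\sum_td(t,w_t)+O(\log n)\sum_t\mathbb E[d_{\mathcal T}(w_t,w^*_t)].$$

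By (7), $\sum_td(w_t,w_t^*)\le9\,\mathrm{OPT}+4kR_0$. Each worker occurs at most eleven times in the pairs $(w_t,w_t^*)$. Applying (2) gives the first claim, and applying (3) gives the second. □

**Complexity Analysis.** Let $D$ be the diameter of the users' locations. Each session reaches $O(\log n+\log(2+\epsilon D))$ scales and tests a pair at most once per scale. The server computes only weighted samples, shortest paths, assignments and operations on trees. On the event of Lemma 1, the protocols of Theorems 2–5 run in expected time polynomial in $n$, $\log(1/\beta)$ and $\log(2+\epsilon D)$.

## IV. Lower Bounds

Without privacy, every online algorithm has ratio $\Omega(\log k)$ for random arrivals in some metric space [6]. Scaling up the distances makes any fixed additive term negligible, so the ratio in Theorem 4 is optimal. Its loss is nearly optimal too.

**Theorem 6.** *On the line with $n=2k$, every ε-Geo-I protocol has loss at least $k/(8\epsilon)$, whatever its ratio.*

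*Proof.* Place the workers at $1/\epsilon,2/\epsilon,\dots,2k/\epsilon$. Place task $i$ at worker $2i-1$ or worker $2i$, uniformly and independently. Then $\mathrm{OPT}=0$.

By Geo-I, a task receives the worker at its own location with probability at most $e/(1+e)<3/4$. Otherwise it pays at least $1/\epsilon$. After excluding an event of probability at most $1/8$, each task still pays this amount with probability at least $1/8$. □

Next we show that the proximity test cannot simply be dropped. Call a protocol *local* if each user's messages depend only on her own location, her own coins and the transcript so far. Any amount of interaction is allowed.

**Theorem 7.** *For every ε and infinitely many $N$, there is an $N$-point metric space in which every local ε-Geo-I protocol has loss $\Omega(\log N/\epsilon)$, even for two workers and one task.*

*Proof.* Take a 3-regular expander on $N$ vertices, with edges of length $\lambda/\epsilon$. Its Poincaré inequality [19] gives an absolute constant $C$ such that, for every map $\Psi$ into Hilbert space and independent uniform vertices $x,y$,

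$$\mathbb E\|\Psi(x)-\Psi(y)\|^2\le C\max_{\text{edges }\{x',y'\}}\|\Psi(x')-\Psi(y')\|^2.$$

Include the server's coins in the transcript. Let $\psi_{x_1x_2x_3}$ be the square root of the transcript's density when the workers are at $x_1,x_2$ and the task is at $x_3$. This is a unit vector in $L^2$. By locality, it is a product of three factors, each depending on one location.

For adjacent $x,y$, Geo-I gives $\|\psi_{xxx}-\psi_{yyy}\|\le e^{3\lambda/2}-1$. Choose the constant $\lambda$ so that $C(e^{3\lambda/2}-1)^2\le1/128$. By Markov's inequality, at least three quarters of all pairs satisfy

$$\|\psi_{xxx}-\psi_{yyy}\|^2\le1/32.$$

At least half of all pairs are $\Omega(\log N)$ hops apart. Fix a pair $x,y$ with both properties.

We now use an inequality from [18]. For a mixed triple $\tau\in\{x,y\}^3$, group the factors so that $\psi_{xxx}=ab$, $\psi_{yyy}=a'b'$ and $\psi_\tau=ab'$. Then

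$$\langle ab,ab'\rangle+\langle a'b,a'b'\rangle=\int(a^2+a'^2)bb'\ge2\langle ab,a'b'\rangle.$$

All four products are unit vectors, so $\|\psi_{xxx}-\psi_\tau\|^2\le2\|\psi_{xxx}-\psi_{yyy}\|^2\le1/16$.

It follows that $\|\psi_{xyx}-\psi_{xyy}\|\le1/2$. This norm bounds the total variation distance between the transcripts on these two inputs. Both inputs have $\mathrm{OPT}=0$, but they require different workers. On one of them, the protocol pays $d(x,y)=\Omega(\log N/\epsilon)$ with probability at least $1/4$. Excluding an event of probability at most $1/8$ changes only the constant. □

## V. Related Work

**Online Minimum Bipartite Matching.** Raghvendra [6] determined the ratio $\Theta(\log k)$ for random arrivals. For arbitrary arrivals, Bansal *et al.* [7] obtained $O(\log^2n)$, which recent work [20] still lists as the best bound for general metrics. Both algorithms read exact distances. Recomputing an offline matching in batches, as Alg. 3 does, is related to the recourse algorithm of [17]. Inequality (7) adapts the known fact that greedy assignment is constant-competitive when capacities are enlarged [15], [16].

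**Privacy-Preserving Task Assignment.** To *et al.* [3] assign tasks online from Geo-I reports, without a competitive analysis. Li *et al.* [21] combine such reports with encrypted computation among users for batch assignment. Sealfon [22] studies private distances and matchings when the secret is a vector of edge weights under the $\ell_1$ distance. In our setting, moving one user changes all of her distances at once.

The closest works are [1] and [5]. Their protocols for an untrusted server need only one message per user, whereas ours need interaction and proximity tests. Theorem 7 shows that protocols of their kind cannot match our independence of the space. The trusted-server bound in [5] has ratio exactly 1 and a smaller additive term than Theorem 3. It is offline, and that paper leaves the online problem for future work.

**Sampling and Reweighting.** Doubling the weights of violated constraints is due to Clarkson [8]. Step 1 in the proof of Theorem 1 follows Assadi's use of this idea for streaming matching [9]. Becker *et al.* [23] boost a spanner to near-optimal transshipment by gradient descent. What is added here is the treatment of saturated users, which turns a bound on the total sample size into a privacy guarantee for every user, and the use of a tree embedding as a certificate. Step 1 of Alg. 1 is the greedy spanner [13] with a degree cap.

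## VI. Conclusion

With pairwise proximity tests, Geo-Indistinguishability is compatible with the optimal competitive ratio for random arrivals with known $k$, in every metric space and at a nearly optimal additive cost. The tree behind the tree-based approach can also be built from the private locations, with optimal distortion and small average error.

The results are theoretical: the hidden logarithmic factors are large, and the number of tests can be quadratic at each scale. We leave open whether (2) can hold with error $\tilde O(1/\epsilon)$ for every worker, and whether Theorem 4 holds when $k$ is unknown.
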